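# A short proof of a Hoeffding bound for a stochastic procedure for linear regular inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Robbins–Monro procedure for an equation $Ax=u$ in a Hilbert space. The operator is bounded with spectrum in the open right half-plane, and the measurement errors are independent, centered and bounded. We give a short self-contained proof of Maouche's exponential inequality, with the same constants. It holds once the contribution of the starting point is at most half the prescribed accuracy, and at every iteration if the noise bound is large enough relative to the initial error. Almost complete convergence follows for all steps $a/k^\theta$ with $a>0$ and $\frac12<\theta\le1$.

## Introduction

Recursive procedures going back to Robbins and Monro [10] solve an equation whose right-hand side is seen only through noisy measurements. An exponential inequality for such a procedure gives a confidence ball for the solution after finitely many iterations.

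Let $H$ be a separable Hilbert space and $A$ a bounded linear operator on $H$. Write $\Lambda(A)$ for its spectrum, taken in the complexification if $H$ is real. We assume

$$\mu:=\inf\{\operatorname{Re}z: z\in\Lambda(A)\}>0. \tag{1}$$

The equation $Ax=u_{ex}$ then has a unique solution $X_{ex}$. Starting from a fixed $X_1\in H$, it is approximated by

$$X_{k+1}=X_k-a_k\,[AX_k-u_{ex}-\xi_k]. \tag{2}$$

The errors $\xi_k$ are independent random vectors in $H$. For some $b>0$, the errors and the steps satisfy

$$\mathbb E\xi_k=0,\qquad \|\xi_k\|\le b\ \text{ a.s.}, \tag{3}$$

$$a_k>0,\qquad \sum_k a_k=\infty,\qquad \sum_k a_k^2<\infty. \tag{4}$$

Deviation bounds for a procedure of this type were obtained by Maouche, Dahmani and Rahmania [7]. Related bounds for contractive schemes in finite dimension are given by Chandak [1]. For i.i.d. errors and $a_k=a/k^\theta$, with $0<a\le1$ and $\frac12<\theta\le1$, Maouche [6, Theorem 2.2] obtained the Hoeffding bound (8) below. His printed statement mentions neither centering nor a restriction on $k$. His proof uses both, and Remark 2.5 shows that neither can simply be dropped. We prove the bound in the whole range covered by his argument, under (1), (3) and (4) only.

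The proof in [6] imports two results. The first is a lemma of Walk on products of the operators $I-a_jA$, quoted as [6, (9)]. For matrices, such products are often estimated through a Lyapunov equation, as in [2]. Here one application of Cauchy's formula suffices. This is a standard use of the functional calculus, for which we claim no novelty.

The second, which carries the probabilistic difficulty, is Pinelis's inequality [9, Theorem 3.5]. Pinelis works in 2-smooth Banach spaces and uses a second-order differential inequality for the hyperbolic cosine of the norm. We borrow this test function from him.

The closest work to ours is the recent Euclidean proof of Juškevičius and Šileikis [4]. They pass to the plane by a theorem of Kallenberg and Sztencel [5], a reduction they note is inessential. They then rotate, reduce an affine majorization on a disc to its boundary, and verify it by differentiating along the circle. In the plane, our Lemma 1.2 is a special case of their Lemma 6, with the same majorant. A minimax form of that lemma appears earlier in McMahan and Orabona [8, Section 4.2], who point out that it applies to convex functions of the squared norm.

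Our simplification is to work with the squared norm from the start. It is bounded by a convex combination of two fixed numbers, so Hoeffding's scalar chord argument [3] applies directly to $\cosh\sqrt s$. No reduction of dimension, boundary argument or derivative of the norm is needed. The complete proof consists of Lemmas 1.1 and 1.2 and the few lines following Theorem 2.2.

## 1. Preliminary results

For $0\le i\le k$, put

$$\Phi_{i,k}=\prod_{j=i+1}^k(I-a_jA),\qquad \Phi_{k,k}=I.$$

By (2), the error $e_k=X_k-X_{ex}$ satisfies $e_{k+1}=(I-a_kA)e_k+a_k\xi_k$. Therefore

$$e_{k+1}=\Phi_{0,k}\,e_1+\sum_{i=1}^k a_i\Phi_{i,k}\,\xi_i. \tag{5}$$

**Lemma 1.1.** *Assume (1) and (4), and let $0<p<\mu$. There is a constant $\gamma$ such that*

$$\|\Phi_{i,k}\|\le\gamma\exp\Big(-p\sum_{j=i+1}^k a_j\Big)\qquad(0\le i\le k).$$

*Proof.* Take $R>\|A\|$, and let $\Gamma$ be the boundary of the rectangle $p\le\operatorname{Re}z\le R$, $|\operatorname{Im}z|\le R$. It surrounds $\Lambda(A)$. Cauchy's formula [11, Chapter 10] states that, for every polynomial $Q$,

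$$Q(A)=\frac1{2\pi\sqrt{-1}}\oint_\Gamma Q(z)(zI-A)^{-1}\,dz.$$

Hence $\|Q(A)\|\le M\max_\Gamma|Q|$, with $M$ independent of $Q$. On $\Gamma$,

$$|1-a_jz|^2=1-2a_j\operatorname{Re}z+a_j^2|z|^2\le\exp(-2pa_j+2R^2a_j^2).$$

Taking $Q(z)=\prod_{j=i+1}^k(1-a_jz)$ gives the claim with $\gamma=M\exp(R^2\sum_{j\ge1}a_j^2)$. ∎

**Lemma 1.2.** *Let $x\in H$, and let $\eta$ be a random vector in $H$ with $\mathbb E\eta=0$ and $\|\eta\|\le d$ a.s. Then*

$$\mathbb E\cosh\|x+\eta\|\le\cosh\|x\|\,\cosh d.$$

*Proof.* Put $r=\|x\|$ and write $\operatorname{Re}\langle x,\eta\rangle=rd\,\tau$, with $\tau=0$ if $rd=0$. Then $|\tau|\le1$, $\mathbb E\tau=0$, and

$$\|x+\eta\|^2\le r^2+d^2+2rd\,\tau=\frac{1+\tau}2(r+d)^2+\frac{1-\tau}2(r-d)^2.$$

The function $\cosh\sqrt s=\sum_{n\ge0}s^n/(2n)!$ is increasing and convex on $[0,\infty)$, so

$$\cosh\|x+\eta\|\le\frac{1+\tau}2\cosh(r+d)+\frac{1-\tau}2\cosh(r-d).$$

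The right-hand side has expectation $\cosh r\cosh d$. ∎

## 2. Exponential inequalities and convergence results

**Definition 2.1.** We say that $X_k$ tends to $X_{ex}$ *almost completely* if $\sum_k\mathbb P(\|X_k-X_{ex}\|>\varepsilon)$ is finite for each $\varepsilon>0$.

The two terms of (5) are measured by the deterministic quantities

$$\delta_k=\|\Phi_{0,k}\,e_1\|,\qquad \sigma_k^2=b^2\sum_{i=1}^k a_i^2\|\Phi_{i,k}\|^2>0. \tag{6}$$

**Theorem 2.2.** *Assume (1), (3) and (4), with independent errors. For all $k\ge1$ and $t>0$,*

$$\mathbb P\big(\|X_{k+1}-X_{ex}\|>\delta_k+t\big)\le2\exp\Big(-\frac{t^2}{2\sigma_k^2}\Big). \tag{7}$$

*For each $\varepsilon>0$, the inequality*

$$\mathbb P\big(\|X_{k+1}-X_{ex}\|>\varepsilon\big)\le2\exp\left(-\frac{\varepsilon^2}{8b^2\sum_{i=1}^k a_i^2\,\big\|\prod_{j=i+1}^k(I-a_jA)\big\|^2}\right) \tag{8}$$

*holds in the following cases:*

1. *whenever $\delta_k\le\varepsilon/2$, which is true for all sufficiently large $k$;*
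2. *for every $k\ge1$, if $a_1b\ge\|(I-a_1A)(X_1-X_{ex})\|$.*

*Proof.* Fix $k$. The vectors $\eta_i=a_i\Phi_{i,k}\xi_i$ are independent, centered, and bounded in norm by $d_i=a_ib\|\Phi_{i,k}\|$. Put $S_m=\eta_1+\dots+\eta_m$, with $S_0=0$, and let $\lambda>0$. Lemma 1.2, applied conditionally on $S_{m-1}$, gives

$$\mathbb E\cosh(\lambda\|S_m\|)\le\cosh(\lambda d_m)\,\mathbb E\cosh(\lambda\|S_{m-1}\|).$$

Use this for $m=1,\dots,k$, together with Markov's inequality and $e^v/2\le\cosh v\le e^{v^2/2}$:

$$\mathbb P(\|S_k\|>t)\le2e^{-\lambda t}\prod_{m=1}^k\cosh(\lambda d_m)\le2e^{-\lambda t+\lambda^2\sigma_k^2/2}.$$

By (5), $\|e_{k+1}\|\le\delta_k+\|S_k\|$. Choosing $\lambda=t/\sigma_k^2$ proves (7).

If $\delta_k\le\varepsilon/2$, then (7) with $t=\varepsilon/2$ gives (8). Moreover, $\delta_k\to0$ by Lemma 1.1 and (4). This proves case 1.

In case 2, $\delta_k\le a_1b\|\Phi_{1,k}\|\le\sigma_k$. Either case 1 applies, or $\varepsilon<2\sigma_k$ and the right-hand side of (8) exceeds $2e^{-1/2}>1$. ∎

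Since $b$ is only an upper bound for the noise, the condition in case 2 can always be met by enlarging it.

**Corollary 2.3.** *Assume (1) and (3), with independent errors, and let $a_k=a/k^\theta$ with $a>0$ and $\frac12<\theta\le1$. If $\theta<1$, put $\rho=\theta$. If $\theta=1$, take any $\rho\in(0,1]$ with $\rho<2a\mu$. There is a constant $\beta>0$, independent of $k$ and $\varepsilon$, such that*

$$\mathbb P\big(\|X_{k+1}-X_{ex}\|>\varepsilon\big)\le2\exp\Big(-\frac{k^\rho\varepsilon^2}{\beta}\Big)\qquad(k\ge1,\ \varepsilon>0). \tag{9}$$

*Proof.* Choose $p\in(0,\mu)$, with $2ap>\rho$ if $\theta=1$, and set

$$w_k=\sum_{i=1}^k a_i^2\exp\Big(-2p\sum_{j=i+1}^k a_j\Big).$$

Lemma 1.1 gives $\sigma_k^2\le\gamma^2b^2w_k$. Keeping only the term $i=1$ of $w_k$, it also gives $\delta_k^2\le\gamma^2\|e_1\|^2w_k/a_1^2$.

We show that $y_k=k^\rho w_k$ is bounded. For $k\ge2$ we have $w_k=e^{-2pa_k}w_{k-1}+a_k^2$ and $k^\rho a_k\le a$, so

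$$y_k\le q_k\,y_{k-1}+a\,a_k,\qquad q_k=\Big(\frac k{k-1}\Big)^\rho e^{-2pa_k}=1-2pa_k+\frac\rho k+O(a_k^2).$$

By the choice of $p$, there is $c>0$ with $0<q_k\le1-ca_k$ for all large $k$. For these $k$,

$$y_k\le(1-ca_k)\,y_{k-1}+ca_k\cdot\frac ac\le\max\Big(y_{k-1},\frac ac\Big).$$

Thus $\max(\sigma_k^2,\delta_k^2)\le Ck^{-\rho}$ for some constant $C$ and all $k$. Put $\beta=8C$. If $\delta_k\le\varepsilon/2$, then (9) follows from (8). Otherwise $k^\rho\varepsilon^2/\beta<\frac12$, and the right-hand side of (9) exceeds $1$. ∎

**Corollary 2.4.** *Under the assumptions of Corollary 2.3, $X_k$ tends to $X_{ex}$ almost completely. More precisely,*

$$\sum_{k\ge2}\mathbb P\left(\|X_{k+1}-X_{ex}\|>\sqrt{\frac{2\beta\log k}{k^\rho}}\right)<\infty.$$

*Proof.* By (9), the $k$-th term is at most $2k^{-2}$. The thresholds tend to zero. ∎

In [6, Corollary 2.4], almost complete convergence is obtained only for $\theta=1$. The majorizing series for $\theta<1$ is described there as divergent, but $\sum_k\exp(-ck^\theta)$ converges for every $c>0$.

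**Remark 2.5.** The following examples, with $H=\mathbb R$, $A=1$ and $b=1$, explain the restrictions in our statements.

*Centering is needed.* Take $a_k=1/k$ and $\xi_k\equiv1$. Then $e_{k+1}=1$ and $\sigma_k^2=1/k$, so (8) fails for $\varepsilon=\frac12$ and all large $k$.

*Some restriction on $k$ or on the starting point is needed.* Take $a_k=1/(2k)$, $e_1=6$, and independent uniform signs $\xi_k$. Then $e_2=3\pm\frac12$. For $k=1$ and $\varepsilon=2$, inequality (8) would read $1\le2e^{-2}$.

*The exponent $\rho$ cannot exceed $1$.* Take $a_k=1/k$ and the same signs. Then $e_{k+1}$ is the mean of $\xi_1,\dots,\xi_k$, so $\mathbb P(|e_{k+1}|>\frac12)\ge2^{-k}$. The central limit theorem also excludes any error rate faster than $k^{-1/2}$. For $\theta=1$, the exponent in [6, Corollary 2.3] is written as $2ap$ for some $p>0$. Corollary 2.3 above gives it for every $p<\mu$ with $2ap\le1$, and this example rules out $2ap>1$ in general.

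## 3. Numerical application

The constants can be computed by hand for a Fredholm equation with the kernel used in [6]. In $H=L^2(0,\pi/2)$, let

$$A=I+K,\qquad (Kx)(s)=\int_0^{\pi/2}\cos(s-t)\,x(t)\,dt.$$

The operator $K$ is self-adjoint and positive semidefinite, with $\|K\|\le\pi/2$. Hence $\Lambda(A)\subset[1,3]$, and $\|I-A/j\|\le1-1/j$ for $j\ge2$. For $a_k=1/k$, this gives $\|\Phi_{i,k}\|\le i/k$ when $1\le i\le k$. Consequently,

$$\sigma_k^2\le\frac{b^2}k,\qquad \delta_k\le\frac{\pi\|e_1\|}{2k}.$$

Suppose that the errors are independent and satisfy (3) with $b=1$, and that $\|e_1\|\le1$. After $1000$ iterations, (7) with $t=0.1$ yields

$$\mathbb P\big(\|X_{1001}-X_{ex}\|>0.102\big)\le2e^{-5}<0.014.$$

## 4. Conclusion

For independent, centered and bounded errors, and under (1) and (4), Maouche's inequality rests on two elementary facts. Cauchy's formula shows that the starting point is forgotten, and the convexity of $\cosh\sqrt s$ controls the noise as in the scalar case. The same estimates give almost complete convergence for every step $a/k^\theta$ with $a>0$ and $\frac12<\theta\le1$.
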